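\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tO}{\widetilde{O}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bP}{\mathbf{P}}

\title{Exact Optimal Transport and Sinkhorn Oracles\\ for Bounded Genus Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce \textit{GenusOracle}, a data structure for optimal transport with shortest-path costs on weighted graphs of bounded genus. It is built once per $n$-vertex graph, in $n^{1+o(1)}$ time and space. Given two distributions supported on $s$ vertices, it returns: (1) an \textbf{exact} optimal plan and optimal potentials in time $s^{1+o(1)}$, (2) for any regularization strength, Sinkhorn potentials whose plan is within $\ell_1$-distance $\delta$ of the true entropic plan, in time $(s/\delta^2)^{1+o(1)}$, (3) samples from that plan in polylogarithmic time each. The size of the graph and the regularization strength enter the query times only through polylogarithmic factors. The best previous bound for exact queries that we know of, even on planar graphs, is $\min(n,s^2)^{1+o(1)}$. Our bounds for exact transport are optimal up to lower-order factors, and they extend exact planar distance oracles from pairs of vertices to pairs of distributions. The main tool is a sparse network that approximates all reduced costs multiplicatively and is constructed in time near-linear in $s$. We also show that the result has no analogue for squared distances: there, under the Online Matrix-Vector conjecture, planar graphs require essentially quadratic query time after any polynomial pre-processing.
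\end{abstract}

\section{Introduction \& Related Work}
\label{sec:intro}

Let $\mathbf a$ and $\mathbf b$ be probability distributions on finite sets $A$ and $B$, and let $\mathbf C\in\mathbb R^{A\times B}$ be a cost matrix. A \textit{transport plan} is a nonnegative matrix with row sums $\mathbf a$ and column sums $\mathbf b$. We write $\Pi(\mathbf a,\mathbf b)$ for the set of plans. The \textit{Optimal Transport Problem} \cite{kantorovich,peyre} asks for
\begin{equation}
\label{eq:ot}
\OT(\mathbf C)=\min_{\bP\in\Pi(\mathbf a,\mathbf b)}\langle\bP,\mathbf C\rangle .
\end{equation}
Its \textit{Sinkhorn (entropic) version} \cite{cuturi}, with regularization strength $\epsilon>0$, asks for
\begin{equation}
\label{eq:eot}
\bP^\epsilon=\arg\min_{\bP\in\Pi(\mathbf a,\mathbf b)}\ \langle\bP,\mathbf C\rangle+\epsilon\sum_{u,v}P_{uv}\log P_{uv}.
\end{equation}
The solution has the form $P^\epsilon_{uv}\propto\exp((f_u+h_v-C_{uv})/\epsilon)$, so it is described by $s=|A|+|B|$ numbers.

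On a mesh or a road network, $A$ and $B$ are sets of vertices of a weighted $n$-vertex graph $G$, and $C_{uv}=d(u,v)$ is the shortest-path distance. Choromanski, Long, Parashar and Saha \cite{genussink} proposed to exploit the bounded genus of such graphs. Their GenusSink algorithm builds a separator-based structure once per graph and then runs Sinkhorn iterations without forming $\mathbf C$, on a metric with additive distortion proportional to the diameter. Heat-kernel methods \cite{solomon} also avoid forming $\mathbf C$ by changing the cost. In both cases, every iteration processes the whole graph.

A one-time pre-processing is most useful when many transport problems are solved on the same graph. The distributions are then often much smaller than the graph: a fleet and a batch of calls, or two point samples on a fine mesh. Known results give two ways of solving such an instance exactly. One can run an almost-linear time minimum-cost flow algorithm \cite{chen,brand} on all of $G$. Alternatively, one can read the entries of $\mathbf C$ from an exact planar distance oracle \cite{jacm,mozes} and run the flow algorithm on the complete bipartite graph. Together these give time $\min(n,s^2)^{1+o(1)}$. Thorup's portals \cite{thorup} give a flow instance of size about $s/\eta$ with distortion $1+\eta$. This helps neither for exact transport nor for the Sinkhorn plan at small $\epsilon$, which is sensitive to cost errors of order $\epsilon$.

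It is natural to ask whether the geometry can be paid for once, so that each later transport problem costs about as much as reading its input. One cannot simply extract a sparse graph with the right distances, since the distances among $s$ vertices of a planar graph can carry $\Omega(s^2)$ bits \cite{gavoille}. We show that the answer is nevertheless positive.

Our data structure, \textit{GenusOracle}, has almost-linear pre-processing time and memory. It solves Eq.~\ref{eq:ot} \textbf{exactly, in time almost linear in the support size} $s$. It solves Eq.~\ref{eq:eot} with the same dependence on $s$, with the undistorted cost, and with polylogarithmic dependence on $\epsilon$. The error is measured against the plan $\bP^\epsilon$ itself, which is stronger than the usual bound on the marginals \cite{altschuler}. The formal statement is Theorem~\ref{thm:main}.

We build on several earlier ideas. The non-crossing structure of distances to a face is the basis of planar diameter algorithms \cite{liparter,zheng}, and Zheng and Prigan \cite{zheng} work with envelopes of such distance profiles. Our hierarchy of contracted graphs is essentially that of Das, Kipouridis, Probst Gutenberg and Wulff-Nilsen \cite{das}. Lemma~\ref{lem:cells} combines Clarkson--Shor sampling \cite{clarkson} with Chan's idea of postponing elements that have many conflicts \cite{chan}. Boosting approximate dual solutions is familiar from transshipment \cite{sherman,zuzic}. Our entropic solver is related to box-constrained Newton methods \cite{cohen,allenzhu}, to sparsified Sinkhorn \cite{sparsink} and to sampling from a union of sets \cite{klm}. The central new step is Lemma~\ref{lem:network}: a sparse network for the \textit{reduced} costs, built in time that depends only polylogarithmically on $n$.

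Sec.~\ref{sec:prelim} fixes the notation and lists the results we use. Sec.~\ref{sec:spo} presents the data structure and the exact algorithm for planar graphs. Sec.~\ref{sec:sinkhorn} treats Sinkhorn plans, and Sec.~\ref{sec:genus} extends everything to bounded genus. Sec.~\ref{sec:lower} proves the lower bound for squared distances, and Sec.~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $G=(V,E)$ is a connected simple undirected graph with $n$ vertices. It embeds in an orientable surface of constant genus $g$, and its edge lengths are integers in $[1,U]$. A \textbf{query} consists of sets $A,B\subseteq V$ and positive probability vectors $\mathbf a,\mathbf b$ on them, whose entries are multiples of $1/M$ for an integer $M\le U$. A vertex lying in both sets is treated as two separate \textit{terminals}. An entropic query also specifies $\delta\in(0,1)$ and a ratio $\epsilon$ of two integers in $[1,U]$.

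We put $\lambda=\log(2nU/\delta)$, with $\delta=1$ for exact queries and for pre-processing. The notation $\tO(\cdot)$ hides factors $\lambda^{O(1)}$, and all constants may depend on $g$. Every number that we compute has $\tO(1)$ bits.

\textbf{Potentials} are pairs $z=(\mathbf f,\mathbf h)\in\mathbb R^A\times\mathbb R^B$. We write
\[
z_{uv}=f_u+h_v,\qquad \val(z)=\langle\mathbf a,\mathbf f\rangle+\langle\mathbf b,\mathbf h\rangle,\qquad \sigma_z(u,v)=d(u,v)-z_{uv}.
\]
We call $\sigma_z$ the \textbf{reduced cost}, and we call $z$ \textbf{feasible} if $\sigma_z\ge0$. Note that $\OT(\sigma_z)=\OT(d)-\val(z)$. We denote by $\bP_z$ the probability distribution on $A\times B$ proportional to $\exp(-\sigma_z/\epsilon)$. For positive arrays, $\KL(p\|q)=\sum(p\log(p/q)-p+q)$. The inequality $\log t\ge2(1-t^{-1/2})$ gives
\begin{equation}
\label{eq:hellinger}
\textstyle\sum(\sqrt p-\sqrt q)^2\le\KL(p\|q).
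\end{equation}

\subsection{Separators \& Distances in Planar Graphs}

\begin{theorem}[\cite{lipton,thorup}]
\label{thm:sep}
Given a connected planar graph with a rooted spanning tree, one can find in linear time at most three tree paths starting at the root whose removal leaves components with at most half of the vertices each.
\end{theorem}

\begin{theorem}[\cite{klein}; see also \cite{cce}]
\label{thm:klein}
Let $x_1,\dots,x_k$ be consecutive vertices on a face of a connected $m$-vertex plane graph with nonnegative lengths. There are shortest-path trees $T_1,\dots,T_k$, with $T_i$ rooted at $x_i$, such that the total number of parent changes between consecutive trees is $O(m)$. The tree $T_1$ and all changes can be computed in time $O(m\log m)$.
\end{theorem}

\begin{theorem}[\cite{jacm,mozes}]
\label{thm:oracle}
A directed planar graph with $m$ vertices and nonnegative lengths can be pre-processed in $m^{1+o(1)}$ time and space so that exact distance queries take time $\log^{O(1)}m$.
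\end{theorem}

The space and query bounds are from \cite{jacm}, and the construction time is from \cite{mozes}.

\subsection{Minimum-Cost Flows}

\begin{theorem}[\cite{chen,brand,bnw}]
\label{thm:flow}
Consider a minimum-cost flow problem with $m$ arcs, integer costs $c_e$, capacities $w_e\in\mathbb N\cup\{\infty\}$ and integer supplies $r_x$. Suppose that all finite data have at most $\kappa$ bits and that the optimum is finite. In expected time $m^{1+o(1)}\kappa^{O(1)}$ one can find an integral optimal flow and an integral minimizer $p$ of the dual objective
\begin{equation}
\label{eq:dual}
\sum_{e=(x,x')}w_e\max(0,\,p_x-p_{x'}-c_e)-\sum_xr_xp_x .
\end{equation}
\end{theorem}

The flow is given by \cite{chen,brand}, and $p$ by one shortest-path computation in the residual graph \cite{bnw}. An arc of infinite capacity is a constraint $p_x-p_{x'}\le c_e$. We apply the theorem to rational data by clearing denominators. If all costs are multiples of $1/q$, then so are the entries of $p$.

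\section{GenusOracle Algorithm}
\label{sec:method}

\begin{theorem}[main result]
\label{thm:main}
A graph $G$ as above can be pre-processed in $\tO(n^{1+o(1)})$ time and space so that the following queries are supported, where $s=|A|+|B|$.
\begin{enumerate}
\item \textbf{Exact transport.} An optimal plan with $\tO(s)$ nonzero entries, its cost, and optimal dual potentials are computed in expected time $\tO(s^{1+o(1)})$.
\item \textbf{Sinkhorn plan.} In expected time $\tO((s/\delta^2)^{1+o(1)})$, potentials $z$ are computed which, with probability at least $1-n^{-10}$, satisfy
\[
\KL(\bP^\epsilon\|\bP_z)\le\delta^2/2\qquad\text{and hence}\qquad\|\bP^\epsilon-\bP_z\|_1\le\delta .
\]
\item \textbf{Plan querying.} Afterwards, independent samples from $\bP_z$ are drawn in expected time $\tO(1)$ each.
\end{enumerate}
\end{theorem}

The sampler evaluates exponentials. Computing them to $\tO(1)$ bits changes the law of a sample by at most $e^{-c\lambda}$ in total variation, for any desired constant $c$. We treat the samples as exact.

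\subsection{Separator Profile Oracles (SPO) for Optimal Transport}
\label{sec:spo}

\subsubsection{An Overview}

The distance between two vertices is the minimum of $\alpha(i)+\beta(i)$ over the positions $i$ on a suitable separator path, where the \textit{profiles} $\alpha$ and $\beta$ list the distances from the two vertices to the path. The path may be far longer than $s$, so a query cannot afford to scan even one profile. The \textit{separator profile oracle} (SPO) lets us compare two profiles, and minimize a sum of two profiles over an interval, in polylogarithmic time.

Given feasible potentials, we subtract them from the profiles of the terminals. We then assign to each profile a few \textit{reference} profiles, one of which lies below it at every position, in such a way that few references are in use at any one position. A reduced cost then splits into three nonnegative terms:
\begin{equation}
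\label{eq:split}
\alpha+\beta=(\alpha-\alpha_{\rm ref})+(\alpha_{\rm ref}+\beta_{\rm ref})+(\beta-\beta_{\rm ref}).
\end{equation}
Nothing cancels, so rounding the outer terms to step functions causes only a small \textit{relative} error. This yields a sparse network. One flow computation in it halves the duality gap, and logarithmically many rounds give an exact solution.

\subsubsection{A closer look at the SPO data structure}

Let $[k]=\{1,\dots,k\}$. A function $\Delta:[k]\to\mathbb R$ is \textbf{bitonic} if every sublevel set $\{i:\Delta(i)\le t\}$ is a (possibly empty) interval of the cycle $1,2,\dots,k,1$. Equivalently, no four positions alternate between a sublevel set and its complement. We fix a balanced binary tree with leaves $1,\dots,k$, and we call the leaf sets of its nodes \textbf{dyadic} intervals.

\begin{definition}[interface]
An \textit{interface} of length $k$ consists of two families of functions $[k]\to\mathbb Z$, called \textit{source profiles} and \textit{target profiles}. Each profile is labelled by a vertex of $G$. The difference of any two profiles from the same family is bitonic.
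\end{definition}

\begin{lemma}[SPO]
\label{lem:spo}
In $\tO(n^{1+o(1)})$ time and space one can build an implicit collection of interfaces, of length $O(n)$ and with values in $[0,O(nU)]$, with the following properties.
\begin{itemize}
\item Each vertex labels $O(\log n)$ profiles and stores a list of them.
\item For all $u,v\in V$, $d(u,v)$ is the minimum of $\alpha(i)+\beta(i)$ over all interfaces, their source profiles $\alpha$ labelled $u$, their target profiles $\beta$ labelled $v$, and all positions $i$.
\item \textbf{\textup{compare}}$(\alpha,\alpha',t)$ returns $\{i:\alpha(i)-\alpha'(i)\le t\}$, as at most two intervals, for any two profiles of one family.
\item \textbf{\textup{cross}}$(\alpha,\beta,I)$ returns $\min_{i\in I}(\alpha(i)+\beta(i))$, for a source and a target profile of one interface and a dyadic interval $I$.
\end{itemize}
Both operations take time $\tO(1)$. In particular, so does the evaluation of $d(u,v)$.
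\end{lemma}

We prove the lemma here for planar $G$, and for bounded genus in Sec.~\ref{sec:genus}. The query algorithms use nothing else about $G$.

\begin{proof}[Proof for planar graphs]
\textbf{Interfaces.} Apply Theorem~\ref{thm:sep} with a shortest-path tree, delete the separator paths, and recurse on the components. Each vertex belongs to $O(\log n)$ of the graphs $G'$ that arise. Let $Q=x_1\dots x_k$ be a separator path of $G'$. It is a shortest path of $G'$.

Delete from $G'$ all edges that leave an interior vertex of $Q$ on the right side of $Q$, and let $H^{L}$ be the component containing $Q$. Define $H^{R}$ symmetrically. In each of these graphs, $Q$ runs along a face. A shortest path of $G'$ from $u$ to $x_i$ can be chosen to follow $Q$ from its first contact with $Q$, and it then lies in $H^L$ or in $H^R$.

For each of the four pairs $H,H'\in\{H^L,H^R\}$, we create an interface with profiles
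\[
\alpha_u(i)=d_H(u,x_i)\quad(u\in V(H)),\qquad \beta_v(i)=d_{H'}(x_i,v)\quad(v\in V(H')).
\]
Every sum $\alpha_u(i)+\beta_v(i)$ is the length of a $u$--$v$ walk in $G$. Conversely, take a shortest $u$--$v$ path and the deepest $G'$ that contains it. The path meets a separator path of $G'$, so one of the corresponding interfaces attains $d(u,v)$.

To verify bitonicity, put $\Delta(x)=d_H(u,x)-d_H(u',x)$ for $x\in V(H)$. By the triangle inequality, $\Delta\le\Delta(x)$ along a shortest path from $u$ to $x$, and $\Delta\ge\Delta(x)$ along a shortest path from $u'$ to $x$. Hence each of the sets $\{\Delta\le t\}$ and $\{\Delta>t\}$ is empty or induces a connected subgraph. Two disjoint connected subgraphs of a plane graph cannot alternate along a face.

\textbf{Contractions.} Apply Theorem~\ref{thm:klein} to $H$ and $Q$. For a dyadic interval $I$, let $V_I$ consist of the vertices $x_i$ with $i\in I$, and of the vertices whose parent is not the same in all trees $T_i$, $i\in I$. These sets shrink as $I$ shrinks. On one level of the binary tree, their sizes sum to $O(|V(H)|)$.

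Starting at $u$, follow parents in $T_i$ until the first vertex $\rho_I(u)$ of $V_I$, and let $o_I(u)$ be the length travelled. This path is the same for all $i\in I$, so
\begin{equation}
\label{eq:contract}
d_H(u,x_i)=o_I(u)+d_H(\rho_I(u),x_i)\qquad(i\in I).
\end{equation}
We tabulate $\rho_I$ and $o_I$ only on $V_{I^+}$, where $I^+$ is the parent of $I$. For the root we take $V_{I^+}=V(H)$ and let $\rho_{I^+}$ be the identity. Composing tables from the root down evaluates $\rho_I(u)$ and $o_I(u)$ for any $u$ in time $\tO(1)$. This includes $\alpha_u(i)=o_{\{i\}}(u)$.

The tables are built from the top down. A vertex of $V_{I^+}\setminus V_I$ has a single parent $p$ throughout $I$, and we point it to $\rho_{I^+}(p)$. These pointers form a forest rooted in $V_I$, and one traversal fills the table. The total time is $\tO(|V(H)|)$.

\textbf{Procedure cross.} Define a digraph $H_I$ on $V_I$. For each $x\in V_I$ and each parent $p$ that $x$ has in some $T_i$, $i\in I$, add an arc from $x$ to $\rho_I(p)$ of length $\mathrm{length}(xp)+o_I(p)$. Arcs represent walks of $H$, and every path of $T_i$ from $V_I$ to the root is represented. Thus $d_{H_I}(x,x_i)=d_H(x,x_i)$ for $x\in V_I$ and $i\in I$.

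Define $H'_I,\rho'_I,o'_I$ in the same way from a disjoint copy of $H'$. Let $\Gamma_I$ consist of $H_I$, the reversal of $H'_I$, and a zero-length arc from $x_i$ to its copy $x'_i$ for each $i\in I$. By Eq.~\ref{eq:contract},
\[
\min_{i\in I}\big(\alpha_u(i)+\beta_v(i)\big)=o_I(u)+d_{\Gamma_I}\big(\rho_I(u),\rho'_I(v)\big)+o'_I(v).
\]
The disjoint union of $H$ and $H'$ together with all edges $x_ix'_i$ is planar, because $Q$ runs along a face of each. The fibres of $\rho_I$ and $\rho'_I$ are connected, so the graph underlying $\Gamma_I$ is a minor of this union, and it is planar too. We apply Theorem~\ref{thm:oracle} to every $\Gamma_I$. Their total size, over all interfaces, is $O(n\log^2n)$.

\textbf{Procedure compare.} Plain binary search fails when $\Delta=\alpha_u-\alpha_{u'}$ has long constant stretches, so we first provide a test for constancy. For each dyadic $I$ we name the vertices of $V_I$, so that two names agree exactly when the two profiles differ by a constant on $I$. At a leaf there is one name. If $I$ has left child $I_1$ and right child $I_2$, we name $x$ by the rank of the triple
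\[
\big(\mathrm{name}_{I_1}(\rho_{I_1}(x)),\ \mathrm{name}_{I_2}(\rho_{I_2}(x)),\ \alpha_x(\min I_2)-\alpha_x(\max I_1)\big).
\]
Any interval is a union of $O(\log n)$ dyadic ones, so we can now test in time $\tO(1)$ whether $\Delta$ is constant on it. Binary search then gives $\mathrm{dir}(i)$, the sign of the first nonzero increment $\Delta(j+1)-\Delta(j)$ with $j\ge i$, or $0$ if there is none.

A bitonic function is nondecreasing along both arcs of the cycle that lead from a minimum to a maximum, since a descent would produce four alternating positions. If $\mathrm{dir}(1)=0$, then $\Delta$ is constant. Suppose that $\mathrm{dir}(1)=+$, the other case being symmetric. The nonzero increments then form at most three blocks, with signs $+,-,+$. If the third block is present, then $\Delta(k)\le\Delta(1)$. Therefore the positions with $\mathrm{dir}(i)=+$ and $\Delta(i)\ge\Delta(1)$ form a prefix, which ends with the first block. Among the remaining positions, those with $\mathrm{dir}(i)=-$ form a prefix. Two binary searches thus split $[k]$ into at most three monotone pieces, and one more search in each piece finds the sublevel set.
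\end{proof}

\subsubsection{From profiles to sparse networks}

Subtracting a constant from each profile preserves bitonic differences, and both operations remain available. The next lemma selects the references for Eq.~\ref{eq:split}. A \textbf{cell} is a pair $(J,\omega)$ consisting of an interval $J\subseteq[k]$ and a shifted profile $\omega$.

\begin{lemma}
\label{lem:cells}
Let $\mathcal F$ consist of $t$ profiles from one family, each shifted by a constant. In expected time $\tO(t)$ one can construct cells $(J,\omega)$ with $\omega\in\mathcal F$, and attach members of $\mathcal F$ to cells, so that:
\begin{enumerate}
\item[(a)] each position lies in $O(\log^2n)$ cells;
\item[(b)] each member of $\mathcal F$ is attached to $O(\log^2n)$ cells;
\item[(c)] for every $\alpha\in\mathcal F$ and $i\in[k]$, $\alpha$ is attached to a cell $(J,\omega)$ with $i\in J$ and $\omega(i)\le\alpha(i)$.
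\end{enumerate}
\end{lemma}

\begin{proof}
Order $\mathcal F$ uniformly at random. For $0\le j\le\lceil\log_2t\rceil$, let $\mathcal F_j$ consist of the first $\min(2^j,t)$ members, and let $F_j$ be their pointwise minimum. The \textit{owner} of a position is the first member that attains $F_j$ there. The cells of level $j$ are the maximal intervals with a common owner, each paired with that owner.

By bitonicity, the sequence of owners has no subsequence $\omega,\omega',\omega,\omega'$ with $\omega\ne\omega'$. It is a Davenport--Schinzel sequence of order two, so it has fewer than $2|\mathcal F_j|$ terms \cite{sharir}. The same holds for any subfamily. We compute the cells by divide and conquer, using one \textbf{compare} per interval of the common refinement in each merge.

Say that $\alpha$ \textit{conflicts} with a pair $(J,\omega)$ if $\alpha(i)<\omega(i)$ for some $i\in J$. No member of $\mathcal F_j$ conflicts with a cell of level $j$. A fixed set of $m$ members misses $\mathcal F_j$ with probability at most $\exp(-m2^j/t)$, and there are at most $k^2t=n^{O(1)}$ pairs $(J,\omega)$. Hence, with probability at least $1/2$, every cell of every level $j$ has $O(t2^{-j}\log n)$ conflicts. We restart if we meet a cell that violates this bound.

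Attach all of $\mathcal F$ to the single cell of level $0$. For $j\ge1$, attach $\alpha$ to a cell of level $j$ if that cell intersects a cell of level $j-1$ with which $\alpha$ conflicts. Both levels partition $[k]$ into intervals, so there are $O(2^j)$ intersecting pairs of cells. This gives $O(t\log n)$ attachments per level. Since $F_j\le F_{j-1}$, every member that conflicts with a cell is attached to it. The conflict lists can therefore be computed level by level, with one \textbf{compare} per attachment.

For (c), take the least $j$ with $F_j(i)\le\alpha(i)$. If $j\ge1$, then $\alpha$ conflicts with the cell of level $j-1$ containing $i$. In all cases, $\alpha$ is attached to the cell of level $j$ containing $i$, whose owner has value $F_j(i)$ there.

At least half of the members have $O(\log^2n)$ attachments. Keep the cells and the attachments of these members, and repeat the construction on the remaining members only. There are $O(\log n)$ rounds, and each round covers each position $O(\log n)$ times. This proves (a) and (b).
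\end{proof}

\begin{lemma}[network for reduced costs]
\label{lem:network}
Let $z$ be feasible, with entries that are multiples of $1/q$, where $q$ and the numerators have $\tO(1)$ bits. Let $1/\eta$ be a positive integer. In expected time $\tO(s/\eta)$ one can build an acyclic network with $\tO(s/\eta)$ arcs, whose lengths are nonnegative multiples of $1/q$, such that:
\begin{enumerate}
\item[(i)] every path from $A$ to $B$ has three arcs and is determined by its first and last arcs;
\item[(ii)] every terminal has degree $\tO(1/\eta)$;
\item[(iii)] the network distance $\ts$ satisfies $\sigma_z(u,v)\le\ts(u,v)\le(1+\eta)\sigma_z(u,v)$ for all $u\in A$, $v\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Measure lengths in units of $1/q$. Define thresholds $t_0=0$ and $t_{j+1}=\lfloor(1+\eta)(t_j+1)\rfloor$. For an integer $t\ge0$, the least threshold that is at least $t$ is at most $(1+\eta)t$. Since $t_j+1\ge(1+\eta)^j$, only $\tO(1/\eta)$ thresholds are needed.

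We treat separately each interface that has profiles labelled by terminals. The resulting networks share only the terminals. Take the source profiles with labels $u\in A$ and subtract $f_u$. Take the target profiles with labels $v\in B$ and subtract $h_v$. The shifted profiles satisfy
\begin{equation}
\label{eq:nonneg}
\alpha(i)+\beta(i)\ge\sigma_z(u,v)\ge0 .
\end{equation}
Apply Lemma~\ref{lem:cells} to both families. Over all interfaces, this involves $O(s\log n)$ profiles. We create three kinds of arcs.
\begin{itemize}
\item \textit{First arcs.} Let $\alpha$ be a source profile labelled $u$, attached to a cell $c=(J,\omega)$. For each threshold $t_j$, split $\{i\in J:\alpha(i)-\omega(i)\le t_j\}$ into $O(\log n)$ dyadic intervals $I$. For each of them, add an arc of length $t_j$ from $u$ to the \textit{source node} $(c,I)$.
\item \textit{Last arcs.} Symmetrically, add arcs from \textit{target nodes} $(c',I')$ to the terminals of $B$.
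\item \textit{Middle arcs.} Join a source node $((J,\omega),I)$ to a target node $((J',\omega'),I')$ whenever $I\cap I'\ne\emptyset$. The length of the arc is \textbf{cross}$(\omega,\omega',I\cap I')$, which is nonnegative by Eq.~\ref{eq:nonneg}.
\end{itemize}
A node is created only if some first or last arc uses it. Property (i) is clear, and (ii) follows from Lemma~\ref{lem:cells}(b). In particular there are $\tO(s/\eta)$ nodes.

Intersecting dyadic intervals are nested. Charge each middle arc to an endpoint with the smaller interval. That interval has $O(\log n)$ dyadic ancestors, and by Lemma~\ref{lem:cells}(a), each dyadic interval occurs in $O(\log^2n)$ nodes. So each node is charged $O(\log^3n)$ times. A dictionary keyed by dyadic intervals lists the middle arcs within the stated time.

Consider a path from $u$ to $v$ whose outer arcs come from profiles $\alpha$ and $\beta$. Let $i$ attain the minimum that defines its middle arc. The length of the path is at least
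\begin{equation}
\label{eq:three}
\big(\alpha(i)-\omega(i)\big)+\big(\omega(i)+\omega'(i)\big)+\big(\beta(i)-\omega'(i)\big)=\alpha(i)+\beta(i),
\end{equation}
which is at least $\sigma_z(u,v)$.

Conversely, Lemma~\ref{lem:spo} gives $\alpha,\beta,i$ with $\alpha(i)+\beta(i)=\sigma_z(u,v)$. Choose cells for $(\alpha,i)$ and $(\beta,i)$ by Lemma~\ref{lem:cells}(c). All three terms on the left of Eq.~\ref{eq:three} are then nonnegative. Round the outer terms up to thresholds. The corresponding first and last arcs use nodes whose intervals contain $i$, and these nodes are joined by an arc of length at most $\omega(i)+\omega'(i)$. This path has length at most $(1+\eta)\sigma_z(u,v)$.
\end{proof}

\subsubsection{From sparse networks to exact transport}

\begin{algorithm}[h]
\caption{\textbf{Transport method:} compute an exact optimal plan, using the SPO}
\label{alg:exact}
\begin{algorithmic}[1]
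\STATE $z\leftarrow0$
\FOR{$\lceil\log_2(nUM)\rceil+3$ rounds}
\STATE build the network of Lemma~\ref{lem:network} for $z$, with $\eta=1$
\STATE route $\mathbf a$ to $\mathbf b$ in it at minimum cost, obtaining a plan $\bP$ and dual potentials $y$
\STATE $z\leftarrow z+y/2$
\ENDFOR
\STATE return $\bP$, and $z$ rounded to integers as described below
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Line 4 of Algorithm~\ref{alg:exact} uses Theorem~\ref{thm:flow} with infinite capacities. Paths have three arcs, so the flow decomposes in linear time into a plan $\bP$. This plan is optimal for $\ts$ and has $\tO(s)$ nonzero entries, all multiples of $1/M$. The dual solution gives $y=(p|_A,-p|_B)$ with
\[
y_{uv}\le\ts(u,v)\le2\sigma_z(u,v),\qquad \val(y)=\OT(\ts)\ge\OT(\sigma_z).
\]
Thus $z+y/2$ is feasible, and the gap $\OT(\sigma_z)=\OT(d)-\val(z)$ at least halves in each round.

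To bound the numbers, shift $p$ so that its minimum on $B$ is zero. Every terminal belongs to a pair with $y_{uv}=\ts(u,v)$, and this gives $\|y\|_\infty\le\|\ts\|_\infty\le2\|\sigma_z\|_\infty$. In one round, therefore, $\|\sigma_z\|_\infty$ grows by at most a factor of $3$ and the common denominator by a factor of $2$. All numbers have $\tO(1)$ bits.

The initial gap is at most $nU$, so at the start of the last round it is at most $1/(4M)$. In that round,
\[
\langle\bP,d\rangle-\OT(d)\le\langle\bP,\sigma_z\rangle\le\OT(\ts)\le2\,\OT(\sigma_z)<1/M .
\]
Both $\langle\bP,d\rangle$ and $\OT(d)$ are multiples of $1/M$, so $\bP$ is optimal.

Finally, for $t\in[0,1)$, the integer potentials $\lfloor f_u+t\rfloor$ and $-\lfloor t-h_v\rfloor$ are feasible, because $f_u+t\le d(u,v)+t-h_v$. Their value is a multiple of $1/M$, and its mean over $t$ is $\val(z)>\OT(d)-1/M$. The best $t$ therefore gives optimal potentials. We find it by sorting the fractional parts.
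\end{proof}

\subsection{From Sparse Networks to Sinkhorn Plans}
\label{sec:sinkhorn}

We use the network in two ways. Its small terminal degrees let us sample from $\bP_z$. Its arcs also describe a region of updates over which such a sample remains representative.

In this section we divide all costs, potentials and arc lengths by $\epsilon$. Thus $\mathbf C=d/\epsilon$ and $\bP_z=e^{-\sigma_z}/Z$, where $Z=\sum_{u,v}e^{-\sigma_z(u,v)}$. For a sufficiently large constant $c$, put
\[
L=\lceil c\lambda\rceil,\qquad\theta=\frac1{48L},\qquad\xi=\frac{\delta^2}{256L}.
\]
Call $z$ \textbf{normalized} if $0\le\min\sigma_z<2$. In that case $e^{-2}\le Z\le s^2$.

Any feasible $z$ can be normalized without changing $\bP_z$. Build the network with $\eta=1$ and compute $\mu=\min\ts$. If $\mu\ge2$, add $\lfloor\mu/2\rfloor$ to every $f_u$ and repeat. Each repetition preserves feasibility and removes at least a quarter of $\min\sigma_z$, so $\tO(1)$ repetitions suffice.

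For a normalized $z$, we write $\sigma=\sigma_z$ and let $\ts$ be the distance in the network with $\eta=1/L$.

\begin{lemma}[sampling]
\label{lem:sample}
For a normalized $z$, after $\tO(s)$ expected preparation time, independent samples from $\bP_z$ can be drawn in expected time $\tO(1)$ each.
\end{lemma}

\begin{proof}
Let $w(u,v)$ be the sum of $e^{-\mathrm{length}}$ over all network paths from $u$ to $v$. By Lemma~\ref{lem:network}(i) and (ii), there are at most $D=\tO(1)$ such paths. Hence $w(u,v)$ can be evaluated in time $\tO(1)$, and $w\le De^{-\sigma}$. If $\sigma(u,v)\le L$, then $\ts(u,v)\le\sigma(u,v)+1$. It follows that $\bar w=e\,w+e^{-L}$ satisfies
\[
\bar w\ge e^{-\sigma}\ \text{ on all pairs},\qquad\sum\bar w\le eDZ+s^2e^{-L}\le(eD+1)Z .
\]
Sampling proportionally to $\bar w$ means choosing either a uniform pair or a network path with probability proportional to $e^{-\mathrm{length}}$. After one dynamic program over the network, this takes time $\tO(1)$. We accept the pair with probability $e^{-\sigma}/\bar w$. The expected number of trials is at most $eD+1$.
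\end{proof}

\begin{lemma}[one step]
\label{lem:step}
Let $z$ be normalized and let $K_0=\KL(\bP^\epsilon\|\bP_z)$. In expected time $\tO((s/\delta^2)^{1+o(1)})$ one can compute a normalized $z'$ which, with probability at least $1-e^{-L}$, satisfies
\[
\KL(\bP^\epsilon\|\bP_{z'})\le\Big(1-\frac1{16L}\Big)K_0+4\xi .
\]
The common denominator and the numerators grow by $O(\lambda)$ bits.
\end{lemma}

\begin{proof}
\textbf{The objective.} For an update $y\in\mathbb R^A\times\mathbb R^B$, let $\bP_ze^y$ be the array with entries $(P_z)_{uv}e^{y_{uv}}$. Put $K(y)=\KL(\bP^\epsilon\|\bP_ze^y)$. Since $\bP^\epsilon$ has marginals $\mathbf a$ and $\mathbf b$,
\[
\Phi(y):=K(y)-K_0=\mathbb E_{(u,v)\sim\bP_z}[e^{y_{uv}}-1]-\val(y).
\]
This function is convex. Moreover, $\KL(\bP^\epsilon\|\bP_{z+y})=K_0+\log\mathbb E[e^{y_{uv}}]-\val(y)\le K(y)$.

\textbf{The region.} Let $R$ be the least power of two that is at least $\|z\|_\infty+nU/\epsilon+2L$. Define
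\[
\mathcal Y=\Big\{y:\ \|y\|_\infty\le R,\quad y_{uv}\le\frac{\ts(u,v)+L}{4L}\ \text{ for all }u,v\Big\}.
\]
This set is convex and contains $0$. Every $y\in\mathcal Y$ satisfies
\begin{equation}
\label{eq:ybound}
y_{uv}\le\frac{\sigma(u,v)}{2L}+\frac14 .
\end{equation}

Write $P^\epsilon_{uv}=e^{f^*_u+h^*_v-C_{uv}}$ with $\sum_ve^{h^*_v}=1$. The marginal equations give $a_u\le e^{f_u^*}\le a_ue^{\|\mathbf C\|_\infty}$ and $b_ve^{-\|\mathbf C\|_\infty}\le e^{h^*_v}\le1$. So $y^*=(\mathbf f^*-\mathbf f+\log Z,\ \mathbf h^*-\mathbf h)$ has $\|y^*\|_\infty\le R$. It satisfies $\bP_ze^{y^*}=\bP^\epsilon$, and hence $y^*_{uv}\le\sigma(u,v)+\log Z\le\ts(u,v)+L$. Therefore $y^\circ=y^*/(4L)$ lies in $\mathcal Y$. Since $K(y^*)=0$, convexity gives
\begin{equation}
\label{eq:progress}
\Phi(y^\circ)\le-K_0/(4L).
\end{equation}

\textbf{The sampled problem.} Draw $N$ independent pairs from $\bP_z$, with $N$ specified below. Let $\mathcal S$ be the multiset of those that have $\sigma\le L$, and put
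\[
\widehat\Phi(y)=\frac1N\sum_{(u,v)\in\mathcal S}(e^{y_{uv}}-1)-\val(y).
\]
For $y\in\mathcal Y$, all exponents in this sum lie in $[-2R,1]$.

Let $\gamma$ be a power of two in $(\xi/12,\xi/6]$. Let $\psi_0$ interpolate $e^t-1$ linearly between the knots $0$ and $\pm\gamma2^j$, $j\ge0$, that lie in $[-2R,1]$. Then $\psi_0(t)\ge e^t-1$ on this interval. If $|t|\ge\gamma$, there is a knot $t'$ between $t/2$ and $t$, and convexity gives
\[
\psi_0(t/2)\le\frac{t}{2t'}(e^{t'}-1)\le\frac12(e^t-1).
\]
If $|t|<\gamma$, the same bound holds with an additive error of $2\gamma$. Round the slopes of $\psi_0$ down to multiples of $\gamma/R$, keeping the value $0$ at $0$. The result $\psi$ is convex, has $\tO(1)$ pieces, and is within $2\gamma$ of $\psi_0$.

Let $\widehat y$ minimize $\frac1N\sum_{\mathcal S}\psi(y_{uv})-\val(y)$ over $\mathcal Y$. Comparing it with $y^\circ/2\in\mathcal Y$, we get
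\begin{equation}
\label{eq:lp}
\widehat\Phi(\widehat y)\le\tfrac12\widehat\Phi(y^\circ)+6\gamma\le\tfrac12\widehat\Phi(y^\circ)+\xi .
\end{equation}

This minimization has the form of Eq.~\ref{eq:dual}. Introduce a variable $p_x$ for each network node and for an extra ground node, normalized to zero, and put $y=(p|_A,-p|_B)$. For each network arc $(x,x')$ of length $\ell$, impose $p_x-p_{x'}\le\ell/(4L)$, adding $1/4$ on first arcs. These constraints can be met exactly when $y_{uv}\le(\ts(u,v)+L)/(4L)$ for all pairs. Arcs to and from the ground node impose $\|y\|_\infty\le R$. Each term $\psi(p_u-p_v)$ is an affine function plus one nonnegative multiple of a hinge function per knot.

Theorem~\ref{thm:flow} thus finds $\widehat y$ from an instance with $\tO(s+N)$ arcs. All arc costs are multiples of $1/q'$, for an integer $q'$ with $\tO(1)$ bits that does not depend on the sample. So $\widehat y$ belongs to a set $\mathcal Y_0\subseteq\mathcal Y$ of size at most $(2Rq'+1)^s$ that is fixed before sampling.

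\textbf{The sampling error.} Fix $y\in\mathcal Y$. By Eq.~\ref{eq:ybound}, the pairs with $\sigma>L$ contribute at most
\[
\sum_{\sigma>L}e^{2-\sigma}\,e^{\sigma/(2L)+1/4}\le s^2e^{3-L}\le\xi/2
\]
in absolute value to $\Phi(y)$. For $(u,v)\sim\bP_z$, let $X=(e^{y_{uv}}-1)\mathbf 1[\sigma(u,v)\le L]$. Then $|X|\le2$. For $t\le1$ we have $(e^t-1)^2\le8(e^{t/2}-1)^2$. The triangle inequality and Eq.~\ref{eq:hellinger} give
\[
\mathbb EX^2\le8\sum\big(\sqrt{\bP_ze^y}-\sqrt{\bP_z}\big)^2\le16\big(K_0+K(y)\big).
\]
By Bernstein's inequality, except with probability $2e^{-\Lambda}$, the sample mean of $X$ differs from $\mathbb EX$ by at most
\[
\sqrt{\frac{32(K_0+K(y))\Lambda}{N}}+\frac{3\Lambda}N\le\theta\big(K_0+K(y)\big)+\frac{11\Lambda}{\theta N}.
\]
Take $\Lambda=s\log(2Rq'+1)+L+2$ and $N=\lceil22\Lambda/(\theta\xi)\rceil=\tO(s/\delta^2)$. By a union bound, with probability at least $1-e^{-L}$,
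\begin{equation}
\label{eq:uniform}
|\widehat\Phi(y)-\Phi(y)|\le\theta\big(2K_0+\Phi(y)\big)+\xi\qquad\text{for all }y\in\mathcal Y_0\cup\{y^\circ\}.
\end{equation}

\textbf{The decrease.} Apply Eq.~\ref{eq:uniform} at $\widehat y$, then Eq.~\ref{eq:lp}, and then Eq.~\ref{eq:uniform} and Eq.~\ref{eq:progress} at $y^\circ$. This yields
\[
(1-\theta)\Phi(\widehat y)\le-\frac{K_0}{8L}+3\theta K_0+3\xi=-\frac{K_0}{16L}+3\xi .
\]
Hence $K(\widehat y)\le(1-\frac1{16L})K_0+4\xi$. By Eq.~\ref{eq:ybound}, subtracting $1$ from every source potential of $z+\widehat y$ makes it feasible. We then normalize it to obtain $z'$. Neither operation changes $\bP_{z+\widehat y}$. Finally, $\|z'\|_\infty=O(R)$, and the common denominator is multiplied by at most $(LU/\gamma)^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) and (3)]
Start from the optimal potentials $z$ of part (1), which are normalized. The plan $\bP^\epsilon$ minimizes $\langle\bP,\sigma_z\rangle+\sum P_{uv}\log P_{uv}$ over $\Pi(\mathbf a,\mathbf b)$. This expression is at most $0$ at an optimal unregularized plan. Therefore
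\[
\KL(\bP^\epsilon\|\bP_z)=\langle\bP^\epsilon,\sigma_z\rangle+\sum P^\epsilon_{uv}\log P^\epsilon_{uv}+\log Z\le2\log s .
\]
Apply Lemma~\ref{lem:step} $16L^2$ times. All numbers keep $\tO(1)$ bits. With probability at least $1-16L^2e^{-L}\ge1-n^{-10}$, the final divergence is at most $2e^{-L}\log s+64L\xi\le\delta^2/2$. Pinsker's inequality gives the $\ell_1$ bound, and Lemma~\ref{lem:sample} gives part (3).
\end{proof}

\begin{remark}
Let $\widehat\bP$ be the empirical distribution of $O((s+\log n)/\delta^2)$ samples from the final $\bP_z$. Hoeffding's inequality and a union bound over the $2^s$ rectangles in $A\times B$ show that, with high probability, $\|(\widehat\bP-\bP^\epsilon)\mathbf 1_S\|_1\le2\delta$ for all $S\subseteq B$ at once. So one sparse matrix answers all the subset queries to the plan that are considered in \cite{genussink}.
\end{remark}

\subsection{From Planar Graphs to Bounded Genus Graphs}
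\label{sec:genus}

We unfold the surface into a bounded number of copies of a disc, a technique used by Kutz \cite{kutz}. It introduces no distortion.

\begin{lemma}
\label{lem:unfold}
In time $\tO(n)$ one can construct a connected weighted planar graph $\widetilde G$ and a map $\pi:V(\widetilde G)\to V$ with fibres of size $O(1)$, such that
\[
d(u,v)=\min\{d_{\widetilde G}(\tilde u,\tilde v):\pi(\tilde u)=u,\ \pi(\tilde v)=v\}\qquad\text{for all }u,v\in V .
\]
\end{lemma}

\begin{proof}
Find a cellular embedding of $G$ of bounded genus in linear time \cite{mohar}. We may assume that its genus $g$ is positive. Let $T$ be a shortest-path tree. The tree-cotree decomposition \cite{eppstein} gives $2g$ edges outside $T$ with the following property. If $X$ is the union of these edges and of the tree paths from their endpoints to the root, then cutting the surface along $X$ produces a disc.

Split $X$ at the root, at these endpoints and at the branching vertices. This gives at most $10g$ paths, which we call \textit{sides}. Each side is a single non-tree edge or a descending path of $T$, and each occurs twice on the boundary of the disc.

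Start with one copy of the disc. To each free boundary side, glue a fresh copy along the other occurrence of that side. Repeat this to depth $20g$. Gluing two discs along a boundary arc gives a disc, so the resulting graph $\widetilde G$ is planar. The natural projection $\pi$ has fibres of size $(2g)^{O(g)}$. It maps walks to walks of the same length, which proves one inequality.

For the other, choose a shortest $u$--$v$ path $W$ with the fewest edges outside $T$. Descending paths of $T$ are shortest paths. So if $W$ contains two vertices of a side that lies in $T$, it follows that side between them. Consequently, for each side, the edges of the side that are not in $W$ have at most two ends on $W$ in total.

Push $W$ slightly to its left. The resulting curve crosses only edges that leave $W$ on the left, so it crosses $X$ at most $20g$ times. It therefore lifts to the glued discs, starting in the first copy. The edges of $W$ lift alongside it to a walk in $\widetilde G$ of length $d(u,v)$.
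\end{proof}

Apply the planar case of Lemma~\ref{lem:spo} to $\widetilde G$, and replace each label $\tilde u$ by $\pi(\tilde u)$. This proves Lemma~\ref{lem:spo} for $G$ and completes the proof of Theorem~\ref{thm:main}.

\section{A Lower Bound for Squared Distances}
\label{sec:lower}

For the cost $d^2$, reading all distances from Theorem~\ref{thm:oracle} gives exact planar queries in time $\tO(s^{2+o(1)})$. We show that this exponent is optimal under the Online Matrix-Vector (OMv) conjecture.

We use the following consequence of the conjecture \cite{omv}. For no $c>0$ can one pre-process a matrix $\mathbf E\in\{0,1\}^{k\times k}$ in polynomial time and then answer $k$ online queries of the form ``does $\mathbf E$ have a $1$ in $I\times J$?'' in total time $O(k^{3-c})$, with error probability at most $1/3$. Some hinted variants of OMv were recently refuted \cite{alman}, but we know of no refutation of the original conjecture.

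\begin{theorem}
\label{thm:lower}
Assume the OMv conjecture and let $c>0$. No data structure for planar graphs with polynomially bounded integer lengths has polynomial pre-processing time and computes $\OT(d^2)$ exactly in query time $s^{2-c}n^{o(1)}$.
\end{theorem}

\begin{proof}
We store $\mathbf E$ in a weighted grid, as in \cite{gavoille,abboud}. Planarity forces an additional term into the distances, and we choose the lengths so that squaring cancels it.

Extend $\mathbf E$ by a zero row and a zero column, both with index $0$. Put $D_{ij}=-(i-j)^2-E_{ij}$ and $T=100k^4$. On the grid $\{0,\dots,k\}^2$, give each edge from $(i,j)$ to $(i+1,j)$ length $T$, and each edge from $(i,j)$ to $(i,j+1)$ length $T+D_{i,j+1}-D_{ij}$. Attach a leaf $u_i$ to $(i,0)$ by an edge of length $T^2/2-Tk+D_{i0}$, and put $v_j=(k,j)$.

All grid lengths are within $2k$ of $T$, so shortest paths are monotone. The difference $D_{i,j+1}-D_{ij}$ is nondecreasing in $i$: increasing $i$ by one adds $2$ through the square and subtracts at most $2$ through $\mathbf E$. Hence a shortest path from $u_i$ to $v_j$ follows row $i$ and then column $j$. This gives $d(u_i,v_j)=T^2/2+T(j-i)+D_{ij}$, and so
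\[
d(u_i,v_j)^2=\frac{T^4}4+T^3(j-i)-T^2E_{ij}+r_{ij},\qquad|r_{ij}|=|2T(j-i)D_{ij}+D_{ij}^2|\le5Tk^3 .
\]

Let $I,J\subseteq[k]$ be nonempty. We describe the masses before normalization. Put unit supplies on $u_i$ for $i\in I$, and supply $|J|$ on $u_0$. Put unit demands on $v_j$ for $j\in J$, and demand $|I|$ on $v_0$. The first two terms above contribute the same known amount to every plan. The terms $r_{ij}$ contribute at most $10Tk^4<T^2/2$ in absolute value. The maximum of $\sum P_{ij}E_{ij}$ over plans is the size of a maximum matching in the submatrix $\mathbf E[I,J]$.

One transport query therefore determines this integer, and in particular whether it is zero. Since $s\le2k+2$ and $n=O(k^2)$, we could answer $k$ queries in time $k^{3-c+o(1)}$, contradicting the conjecture.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

After one almost-linear pre-processing of a bounded genus graph, exact optimal transport with shortest-path costs takes time almost linear in the number of points being transported. At any fixed accuracy, the same holds for the Sinkhorn plan, with polylogarithmic dependence on the regularization strength. For squared distances, exact queries remain quadratic under the OMv conjecture.

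\paragraph{Limitations.} The results are theoretical, and we report no experiments. The almost-linear flow solvers that we call are not yet practical, and the unfolding costs a factor $(2g)^{O(g)}$. If one of the two distributions has full support, a query takes time almost linear in $n$. Our separators rely on the graph being undirected, and we leave open the cases of directed planar graphs and of minor-free graphs.

\end{document}
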